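# THE ASYMPTOTICALLY OPTIMAL SAMPLE SIZE FOR STOCHASTIC DISCRETE OPTIMIZATION OVER LARGE SETS UNDER A VARIANCE BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many samples are needed to minimize an expected cost over a finite set $\mathcal S$ to within $\varepsilon$ with probability $1-\alpha$. We assume that the cost difference between each feasible solution and an optimal one has variance at most a known number $\sigma^2$. If $|\mathcal S|\to\infty$, $\varepsilon/\sigma\to0$, $\alpha\le1/2$, and $\log(1/\alpha)=o(\log|\mathcal S|)$, then the minimax sample size is $(c_*+o(1))\sigma^2\varepsilon^{-2}\log|\mathcal S|$, where $c_*\approx1.1159$ is an explicit constant. The estimate of Kleywegt, Shapiro, and Homem-de-Mello for sample average approximation has constant 3 and requires exponential moments, and that method cannot achieve a constant below 2. In the same limit, but for arbitrary $\alpha\le1/2$, we determine the minimax sample size to first order when the output may be a probability distribution on $\mathcal S$, and we show that the constant 3 is attainable with a single solution. The results concern sample size and not running time.

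**Key words.** stochastic programming, discrete optimization, sample average approximation, minimax sample size, heavy tails, multiplicative weights

**AMS subject classifications.** 90C15, 90C10, 62C20

## 1. Introduction.

Our subject is the problem

$$\min_{x\in\mathcal S}\{g(x):=\mathbb E\,G(x,W)\},\tag{1.1}$$

where $\mathcal S$ is a large finite set and every $G(x,W)$ is integrable. The distribution of $W$ is accessible only through an independent and identically distributed sample $W^1,\dots,W^N$. Let $v^*$ be the optimal value, and let $\mathcal S^\varepsilon:=\{x:g(x)\le v^*+\varepsilon\}$.

The sample average approximation (SAA) method minimizes $N^{-1}\sum_jG(x,W^j)$. Kleywegt, Shapiro, and Homem-de-Mello [10, Proposition 2.2] proved that its $\delta$-optimal solutions lie in $\mathcal S^\varepsilon$ except with probability at most $|\mathcal S\setminus\mathcal S^\varepsilon|e^{-N\gamma(\delta,\varepsilon)}$. The rate $\gamma(\delta,\varepsilon)$ is positive when $\delta\le\varepsilon$ and the cost differences have exponential moments. For sufficiently small $\varepsilon$ they deduced that

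$$N\ge\frac{3\sigma_{\max}^2}{(\varepsilon-\delta)^2}\log\frac{|\mathcal S|}{\alpha}\tag{1.2}$$

gives confidence $1-\alpha$. Here $\sigma^2_{\max}$ can be taken to be the largest variance of $G(x,W)-G(x^*,W)$ over $x\notin\mathcal S^\varepsilon$, where $x^*$ is optimal. How small $\varepsilon$ must be depends on the distribution. This leaves two questions.

1. Does some method satisfy an estimate like (1.2) uniformly, under a variance bound alone?
2. What is the smallest constant that any method can achieve?

For sub-Gaussian cost differences, SAA satisfies (1.2) with the constant 2 and with the sub-Gaussian parameter in place of the variance; see Shapiro, Dentcheva, and Ruszczyński [16, section 5.3]. Under finite variance, the right order follows from robust mean estimation; see Catoni [4], Brownlees, Joly, and Lugosi [3], and Lugosi and Mendelson [11]. For instance, applying Catoni's estimator to all pairwise differences and minimizing the largest estimated difference leads to the constant 8. Qian et al. [13] obtain exponential tails by voting among SAA replications.

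Moulin, Esposito, and van der Hoeven [12] treat online selection under second moments. Zhong [21] finds the minimax order for selection by expected shortfall under moment bounds on cost differences, and Cheng et al. [7] find minimax orders for classes of integer programs. These results do not identify leading constants. Exact results are available for estimating one mean (van Parys and Zwart [17]) and for local minimax regret in linear problems of fixed dimension (Yang and Yuan [20]). Neither covers a growing feasible set.

We answer both questions when a known bound $\sigma^2$ holds for the variance of $G(x,W)-G(x^*,W)$ at *every* $x\in\mathcal S$. For fixed $\alpha\le1/2$, as $|\mathcal S|\to\infty$ and $\varepsilon/\sigma\to0$, the smallest constant is

$$c_*:=\sup_{r>0,\ r\ne1}\frac{(1-r)^2}{(1+r)(r\log r-r+1)}\approx1.1159.\tag{1.3}$$

The lower bound uses costs with everywhere finite moment-generating functions, so the assumption of [10] does not reduce this constant. Theorem 2.1 also treats arbitrarily small $\alpha$, and all our upper bounds come from finite-sample inequalities. The variance condition agrees with the one above when $\mathcal S^\varepsilon=\{x^*\}$ and is otherwise stronger. Section 4.2 shows that, without some such strengthening, no method satisfies (1.2) uniformly.

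Several ingredients come from earlier work.

- Comparing an influence function with logarithms of quadratics is Catoni's technique [4]. Its connection with convex duality is developed in [17].
- Multiplicative weights with second-order corrections appear in [1, 6, 8, 18], and averaging the iterates is the online-to-batch conversion of [5].
- Our comparison of one-step loss with divergence was suggested by Russo and Van Roy [14].
- The free exponent in Proposition 2.5 follows Gallager [9]. The lower bound adapts the sphere-packing argument of coding theory [15] to Poisson observations (cf. Wyner [19]).

What we add is a transformation and a weight update suited to the variance of cost differences, together with instances showing that the update is asymptotically optimal.

Section 2 states the main theorem and proves the convergence rates and the lower bound. Section 3 assembles an algorithm and completes the proof. Section 4 contains examples, and section 5 lists what remains open.

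## 2. Convergence results.

Throughout, $M:=|\mathcal S|\ge2$, $\sigma,\varepsilon>0$, $\alpha\in(0,1/2]$, and

$$L:=\log M,\qquad A:=\log(1/\alpha),\qquad \Delta(x):=g(x)-v^*.$$

**Assumption (V).** There is an optimal solution $x^*$ such that $\operatorname{Var}[G(x,W)-G(x^*,W)]\le\sigma^2$ for all $x\in\mathcal S$.

A *procedure* knows $\sigma,\varepsilon,\alpha$, observes the cost vectors $(G(x,W^j))_{x\in\mathcal S}$ for $j\le N$, and may use independent randomization. Observing $W^j$ itself does not help in the worst case, because $W$ may be the cost vector. Let $N^*$ be the least $N$ for which some procedure returns a point of $\mathcal S^\varepsilon$ with probability at least $1-\alpha$ on every problem satisfying (V).

A *mixed solution* is a probability vector $\pi$ on $\mathcal S$, and its optimality gap is $\Delta(\pi):=\sum_x\pi(x)\Delta(x)$. Define $N^*_{\rm mix}$ in the same way for procedures that must return $\pi$ with $\Delta(\pi)\le\varepsilon$. Clearly $N^*_{\rm mix}\le N^*$.

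### 2.1. The optimal constants.

For $r,t>0$ and $p\in[0,1]$, put $q:=1-p$ and

$$T(r):=\frac{(1-r)^2}{1+r},\qquad I(t,r):=t\log\frac tr-t+r,\qquad D_p(r):=\int_1^r(r-y)y^{p-2}\,dy.$$

Then $D_1(r)=I(r,1)$ and $D_0(r)=I(1,r)$. For $0<p<1$,

$$pq\,D_p(r)=q+pr-r^p=\min_{t>0}\{qI(t,1)+pI(t,r)\},\tag{2.1}$$

with the minimum at $t=r^p$. Define

$$c(p):=\sup_{r\ne1}\frac{T(r)}{D_p(r)},\qquad \Phi(\ell,a):=\inf_{0<p<1}c(p)\Big(\frac\ell p+\frac aq\Big)\quad(\ell,a\ge0).\tag{2.2}$$

Thus $c(1)=c_*$. Since $T''(r)=8(1+r)^{-3}\le\frac{32}{27}D_1''(r)$, we have $c_*\le32/27$. The choice $r=0.22$ gives $c_*>1.115$, and the decimal value in (1.3) comes from numerical maximization.

We record a few properties. The identities $T(r)=rT(1/r)$ and $D_0(r)=rD_1(1/r)$ give $c(0)=c_*$. For fixed $r$, the integral $D_p(r)$ is monotone in $p$, so $c(p)\le c_*$. Since $D_{1/2}(r)=2(1-\sqrt r)^2$, we have $c(1/2)=1$. Finally, taking $t=r$ and $t=1$ in (2.1) gives $c(p)\ge c_*\max\{p,q\}$. Consequently,

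$$c_*\max\{\ell,a\}\le\Phi(\ell,a)\le\min\big\{c_*(\sqrt\ell+\sqrt a)^2,\ 2(\ell+a)\big\}.\tag{2.3}$$

The function $\Phi$ is positively homogeneous and concave. It is continuous in the open quadrant by concavity, and on the boundary by (2.3).

**THEOREM 2.1.** *Consider the problems satisfying* (V), *along any sequence of parameters with $M\to\infty$, $\varepsilon/\sigma\to0$, and $\alpha\in(0,1/2]$.*

(i) *If $\log(1/\alpha)=o(\log M)$, then*
$$N^*=(c_*+o(1))\frac{\sigma^2}{\varepsilon^2}\log M.$$

(ii) *With no further restriction on $\alpha$,*
$$N^*_{\rm mix}=(1+o(1))\frac{\sigma^2}{\varepsilon^2}\,\Phi\Big(\log M,\log\frac1\alpha\Big).$$

(iii) *With no further restriction on $\alpha$,*
$$N^*\le(3+o(1))\frac{\sigma^2}{\varepsilon^2}\log\frac M\alpha.$$

The proof is completed in section 3.3. We first derive convergence rates under the following uncentered condition, to which (V) is reduced in section 3.1.

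**Assumption (U).** There are a known $s>0$ and an optimal solution $x^*$ such that $\mathbb E[(G(x,W)-G(x^*,W))^2]\le s^2$ for all $x\in\mathcal S$.

### 2.2. Convergence rate of a transformed sample average.

Let $F(u):=1+u+u^2/2$, and let $f(t):=t^2\max\{1-2t,0\}/4$ for $t\ge0$. Define a positive function on $\mathbb R$ by

$$h(t):=\min\{F(t),\,2+\sqrt2\},\qquad h(-t):=\frac1{1+t+f(t)}\qquad(t\ge0).$$

**LEMMA 2.2.** *For all real $u$ and $z$,*

$$\frac{h(u)}{h(z)}\le1+(u-z)+\frac{(u-z)^2}2+\frac{u^2}4.\tag{2.4}$$

*Proof.* Write $d:=u-z$ and denote the right-hand side by $B$. Note that $B\ge1/2+u^2/4$.

*Case 1: $u,z\ge0$.* With $F_z:=F(z)\ge1$,
$$4[F_zB-F(u)]=(3F_z-2)d^2+2z(F_z+z)d+F_zz^2.$$
This quadratic in $d$ is nonnegative, because $F_z(3F_z-2)-(F_z+z)^2=(F_z-1)z^2\ge0$. Also,
$$(2+\sqrt2)\Big(\frac12+\frac{u^2}4\Big)-F(u)=\frac{\sqrt2}4(u-\sqrt2)^2\ge0.$$
Hence $h(z)B\ge F(u)\ge h(u)$.

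*Case 2: $u\ge0$ and $z=-t\le0$.* Here $B$ increases with $u$, while $h$ is constant on $[\sqrt2,\infty)$. So we may assume $u^2\le2$. Since $F(u)\le3/2+u^2$,
$$B-F(u)(1+t+f(t))\ge u^2\Big(\frac14-\frac t2\Big)+\frac{t^2}2-\Big(\frac32+u^2\Big)f(t).$$
The right-hand side is affine in $u^2$. Its values at $u^2=0$ and $u^2=2$ are $[t^2-3f(t)]/2$ and $[(1-t)^2-7f(t)]/2$. Both are nonnegative, since $f(t)\le\min\{t^2/4,(1-t)^2/16\}$.

*Case 3: $u=-t\le0$ and $z\ge0$.* From $F(z)F(-z)=1+z^4/4$ and $F(-z)\ge1/2$ we get $1/h(z)\le F(-z)$. Moreover,
$$(1+t)B-F(-z)=\frac{tz^2}2+t^2z+\frac{t^2(3t-1)}4.$$
This is nonnegative for $t\ge1/2$. For $t<1/2$, adding $f(t)B\ge f(t)(1-t-z)$ makes it at least $t^2[(3+2t)z+2t^2]/4\ge0$. In both cases $B/h(u)\ge1/h(z)$.

*Case 4: $u=-t\le0$ and $z\le0$.* Now $1/h(z)\le(1-z/2)^2$. Writing $f=f(t)$, we have
$$(1+t+f)B-\Big(1-\frac z2\Big)^2\ge\frac{1+2t+2f}4\,d^2+\Big(\frac t2+f\Big)d+\frac{t^3}4+f.$$
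This quadratic is nonnegative, because
$$(1+2t+2f)\Big(\frac{t^3}4+f\Big)-\Big(\frac t2+f\Big)^2\ge(1+t)\Big[f-\frac{t^2(1-2t)}4\Big]\ge0.\qquad\square$$

Fix any $x_0\in\mathcal S$, and replace the sample average function by

$$\tilde g_n(x):=\frac1{n\lambda}\sum_{j=1}^n\log h\big(\lambda[G(x,W^j)-G(x_0,W^j)]\big).\tag{2.5}$$

Let $\tilde{\mathcal S}_n^\delta$ be the set of its $\delta$-optimal solutions.

**PROPOSITION 2.3.** *Suppose that* (U) *holds, $0\le\delta<\varepsilon$, and $\lambda=2(\varepsilon-\delta)/(3s^2)$. Then for every $n\ge1$,*

$$P\big(\tilde{\mathcal S}_n^\delta\not\subset\mathcal S^\varepsilon\big)\le|\mathcal S\setminus\mathcal S^\varepsilon|\exp\Big(-\frac{n(\varepsilon-\delta)^2}{3s^2}\Big).\tag{2.6}$$

*Proof.* Fix $x\notin\mathcal S^\varepsilon$. Let $u_j$ and $z_j$ be the arguments of $h$ in (2.5) at $x^*$ and at $x$, respectively. By (2.4) and (U),
$$\mathbb E[h(u_j)/h(z_j)]\le1-\lambda\varepsilon+\tfrac34\lambda^2s^2.$$
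If $x\in\tilde{\mathcal S}^\delta_n$, then $\prod_jh(u_j)/h(z_j)\ge e^{-n\lambda\delta}$. By independence and Markov's inequality, this has probability at most $\exp\{-n\lambda(\varepsilon-\delta)+\frac34n\lambda^2s^2\}$. Substitute $\lambda$ and sum over $x$. $\square$

### 2.3. Convergence rates for mixed solutions.

To reach the optimal constant, we replace the fixed reference point $x_0$ by a distribution that is updated after each observation. Fix $p\in(0,1)$ and set

$$\rho:=q/p,\qquad b:=c(p)/(4p).$$

**LEMMA 2.4.** *For a probability vector $\pi$ on $\mathcal S$ and real numbers $z(x)$, let*

$$Y(x):=1+\rho\sum_y\pi(y)\big[z(x)-z(y)+b\,(z(x)-z(y))^2\big].\tag{2.7}$$

*Then $Y(x)>0$ for all $x$, and $\sum_x\pi(x)Y(x)^{-1/\rho}\le1$.*

*Proof.* For real $z$, put $X_1:=1-z+bz^2$ and $X_2:=1+\rho z+\rho bz^2$. For every $r>0$, (2.1) and minimization over $z$ give
$$qX_1+prX_2-r^p=pqD_p(r)+q\big[(r-1)z+b(1+r)z^2\big]\ge pq\Big[D_p(r)-\frac{T(r)}{c(p)}\Big]\ge0.$$
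Small values of $r$ show that $X_1>0$, and large values show that $X_2>0$. The choice $r=X_1/X_2$ then yields

$$(1+\rho z+\rho bz^2)^{-1/\rho}\le1-z+bz^2.\tag{2.8}$$

Adding a constant to all $z(x)$ does not change (2.7), so assume $\sum_x\pi(x)z(x)=0$. Put $V:=\sum_x\pi(x)z(x)^2$ and $\zeta:=1+\rho bV\ge1$. Then
$$Y(x)=\zeta+\rho z(x)+\rho bz(x)^2\ge\zeta\Big[1+\rho\frac{z(x)}\zeta+\rho b\frac{z(x)^2}{\zeta^2}\Big]>0.$$
Applying (2.8) to $z(x)/\zeta$ and averaging, we obtain
$$\sum_x\pi(x)Y(x)^{-1/\rho}\le\zeta^{-1/\rho}\Big(1+\frac{bV}{\zeta^2}\Big)\le\exp\Big(-\frac{\log\zeta}\rho+\frac{bV}{\zeta^2}\Big).$$
The exponent is nonpositive, since $\log\zeta\ge(\zeta-1)/\zeta\ge\rho bV/\zeta^2$. $\square$

The limiting form of (2.8) as $\rho\to0$ is $e^{-z-bz^2}\le1-z+bz^2$. Bercu and Touati [2] proved that inequality with $b=9/32$.

Let $\pi_1$ be uniform on $\mathcal S$. Given $\pi_j$, let $Y_j$ be the function (2.7) with $\pi=\pi_j$ and $z(x)=\lambda G(x,W^j)$. Define

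$$\pi_{j+1}(x):=\frac{\pi_j(x)Y_j(x)^{-1/\rho}}{\sum_y\pi_j(y)Y_j(y)^{-1/\rho}},\qquad \bar\pi_n:=\frac1n\sum_{j=1}^n\pi_j.\tag{2.9}$$

**PROPOSITION 2.5.** *Suppose that* (U) *holds and $\lambda=\varepsilon/(2bs^2)$. Then for every $n\ge1$,*

$$P\big(\Delta(\bar\pi_n)>\varepsilon\big)\le M^{q/p}\exp\Big(-\frac{nq\varepsilon^2}{c(p)s^2}\Big).\tag{2.10}$$

*In particular, if $n>\Phi(L,A)s^2/\varepsilon^2$, then some choice of $p$ makes this probability at most $\alpha$.*

*Proof.* By Lemma 2.4, the denominators in (2.9) are at most one. Hence $1\ge\pi_{n+1}(x^*)\ge M^{-1}\prod_jY_j(x^*)^{-1/\rho}$. That is, for every sample,

$$\prod_{j=1}^nY_j(x^*)\ge M^{-\rho}.\tag{2.11}$$

The vector $\pi_j$ is determined by $W^1,\dots,W^{j-1}$, so (U) gives
$$\mathbb E[Y_j(x^*)\mid W^1,\dots,W^{j-1}]\le1-\rho[\lambda\Delta(\pi_j)-b\lambda^2s^2]\le e^{-\rho[\lambda\Delta(\pi_j)-b\lambda^2s^2]}.$$
By successive conditioning, the positive random variable
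$$Z:=e^{\rho n[\lambda\Delta(\bar\pi_n)-b\lambda^2s^2]}\prod_{j=1}^nY_j(x^*)$$
has mean at most one. If $\Delta(\bar\pi_n)>\varepsilon$, then (2.11) implies $Z\ge M^{-\rho}\exp\{\rho n\varepsilon^2/(4bs^2)\}$. Since $\rho/(4b)=q/c(p)$, Markov's inequality proves (2.10). Its right-hand side is at most $\alpha$ exactly when $n\ge c(p)(L/p+A/q)s^2/\varepsilon^2$. $\square$

At $p=1/2$ the bound is $Me^{-n\varepsilon^2/(2s^2)}$. An exponent of this form appears in [10, (2.20)] as an approximation. For mixed solutions it is a valid bound under second moments alone.

### 2.4. Lower bounds.

The hard instances are built from Poisson variables. The next lemma selects their intensities.

**LEMMA 2.6.** *Let $\ell,a\ge0$, $\ell+a=1$, and $0<\varphi<\Phi(\ell,a)$. There are finitely many triples of positive numbers $(\omega_i,r_i,t_i)$ such that $\sum_i\omega_iT(r_i)\ge\varphi$ and*

(a) *either $\sum_i\omega_iI(t_i,1)<\ell$, or $t_i=1$ for all $i$;*

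(b) *either $\sum_i\omega_iI(t_i,r_i)<a$, or $t_i=r_i$ for all $i$.*

*Proof.* If $a=0$, then $\Phi(\ell,a)=c_*$ by (2.3). One triple suffices: choose $r$ with $T(r)/I(r,1)>\varphi$, and take $t=r$ and $\omega=\varphi/T(r)$. If $\ell=0$, choose $r$ with $T(r)/I(1,r)>\varphi$, and take $t=1$ and $\omega=\varphi/T(r)$.

Now let $\ell,a>0$. It suffices to show that the convex cone generated by the vectors $(T(r),I(t,1),I(t,r))$ meets the open convex set $\{v:v_0>\varphi,\ v_1<\ell,\ v_2<a\}$. Otherwise, separation gives $\beta_0,\beta_1,\beta_2\ge0$, not all zero, such that
$$\beta_1\ell+\beta_2a\le\beta_0\varphi,\qquad \beta_0T(r)\le\beta_1I(t,1)+\beta_2I(t,r)\quad\text{for all }r,t>0.$$
The first inequality forces $\beta_0>0$, and we normalize to $\beta_0=1$. Taking $t=r$ and $t=1$ in the second shows that $\beta_1,\beta_2>0$. Put $\beta:=\beta_1+\beta_2$ and $p:=\beta_2/\beta$. By (2.1), $c(p)\le\beta pq$. Therefore $\Phi(\ell,a)\le\beta(q\ell+pa)\le\varphi$, a contradiction. $\square$

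**PROPOSITION 2.7.** *Along any sequence of parameters with $M\to\infty$ and $\alpha\in(0,1/2]$,*

$$\liminf\frac{N^*_{\rm mix}\,\varepsilon^2}{\sigma^2\,\Phi(L,A)}\ge1.$$

*This remains true if the costs are required to be independent across $x$ and to have everywhere finite moment-generating functions.*

*Proof.* Suppose the assertion fails, and put $R:=L+A\to\infty$. Pass to a subsequence along which the ratio stays bounded away from one from below and $(L,A)/R\to(\ell,a)$. By continuity and homogeneity of $\Phi$, there are fixed numbers $\eta\in(0,1)$ and $\varphi\in(0,\Phi(\ell,a))$, and successful procedures with sample sizes $N$, such that eventually
$$N\varepsilon_1^2/\sigma^2\le\varphi R,\qquad\text{where }\varepsilon_1:=\varepsilon/(1-\eta).$$
Take the triples of Lemma 2.6, which stay fixed along the sequence. Define
$$\theta_i:=\frac{\varepsilon_1^2}{\sigma^2}\,\frac{\omega_i}{\sum_k\omega_kT(r_k)},\qquad d_i:=\frac{\sigma^2}{\varepsilon_1}\,\frac{1-r_i}{1+r_i}.$$
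Then $\sum_i\theta_iT(r_i)=\varepsilon_1^2/\sigma^2$ and $N\theta_i\le R\omega_i$.

Let $G(x,W):=\sum_id_i\xi_{x,i}$, where the $\xi_{x,i}$ are independent Poisson variables. We allow the procedure to observe all of them. Under $P_0$, each $\xi_{x,i}$ has mean $\theta_i$. Under $P_y$, for $y\in\mathcal S$, the means of the variables $\xi_{y,i}$ are changed to $\theta_ir_i$. For $x\ne y$ we then have
$$g(x)-g(y)=\sum_id_i\theta_i(1-r_i)=\varepsilon_1,\qquad \operatorname{Var}[G(x,W)-G(y,W)]=\sum_id_i^2\theta_i(1+r_i)=\sigma^2.$$
Thus $P_y$ satisfies (V) and the additional requirements. Below, the same symbols denote the laws of the whole sample together with the procedure's randomization.

Under $P_y$, the output $\hat\pi$ is successful exactly on the event $E_y:=\{\hat\pi(y)\ge\eta\}$. At most $1/\eta$ of these events can occur together. Hence there is a $y$ with

$$P_0(E_y)\le\frac1{\eta M},\qquad P_y(E_y^c)\le\alpha.\tag{2.12}$$

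Let $Q$ be obtained from $P_0$ by changing the means of the $\xi_{y,i}$ to $\theta_it_i$. Let $C_i$ be the sum of the $N$ observations of $\xi_{y,i}$. Then
$$\log\frac{dQ}{dP_0}=\sum_i\big[C_i\log t_i-N\theta_i(t_i-1)\big],\qquad \log\frac{dQ}{dP_y}=\sum_i\Big[C_i\log\frac{t_i}{r_i}-N\theta_i(t_i-r_i)\Big].$$
Under $Q$, both variables have variance $O(R)$. Their means are at most $R\ell'$ and $Ra'$, respectively, where $\ell':=\sum_i\omega_iI(t_i,1)$ and $a':=\sum_i\omega_iI(t_i,r_i)$. Chebyshev's inequality and (2.12) give
$$Q(E_y)\le\eta^{-1}e^{R\ell'+R^{2/3}-L}+O(R^{-1/3}),\qquad Q(E_y^c)\le e^{Ra'+R^{2/3}-A}+O(R^{-1/3}).$$

If $\ell'<\ell$, the first bound tends to zero. Otherwise $Q=P_0$ by (a), and $Q(E_y)\to0$ by (2.12). If $a'<a$, the second bound tends to zero. Otherwise $Q=P_y$ by (b), and $Q(E_y^c)\le1/2$. In every case $Q(E_y)+Q(E_y^c)\le1/2+o(1)$, which is impossible. $\square$

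## 3. Algorithm design.

Two steps remain. Assumption (V) allows arbitrarily large gaps $\Delta(x)$, so very poor solutions must be removed before (U) can be used. In addition, a mixed solution must be converted into a single one. In the regime of Theorem 2.1(i), both steps use a vanishing fraction of the sample.

### 3.1. Screening.

We use a standard median-of-means comparison (see [11]). Set

$$m:=\lceil4\sigma/\varepsilon\rceil,\qquad k:=\lceil2\log(4M/\alpha)\rceil,\qquad n_0:=mk,\qquad \tau:=3\sigma/\sqrt m.$$

Split $n_0$ observations into $k$ blocks of size $m$, and let $\hat g^i$ be the sample average function of block $i$. Retain $x$ if, for every $y\in\mathcal S$, the inequality $\hat g^i(x)-\hat g^i(y)\le\tau$ holds in more than $k/2$ blocks. Let $\mathcal S'$ be the retained set, or $\mathcal S$ if nothing is retained.

**LEMMA 3.1.** *Under* (V), *with probability at least $1-\alpha/4$, the set $\mathcal S'$ contains $x^*$ and the problem restricted to $\mathcal S'$ satisfies* (U) *with*

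$$s^2:=\sigma^2+9\sigma\varepsilon.\tag{3.1}$$

*Proof.* Call block $i$ bad for $y$ if $\hat g^i(y)-\hat g^i(x^*)<\Delta(y)-\tau$. By Cantelli's inequality, this has probability at most $1/10$. If $J_y$ is the number of bad blocks, then
$$P(J_y\ge k/2)\le3^{-k}\,\mathbb E\,9^{J_y}\le0.6^k\le e^{-k/2}\le\frac{\alpha}{4M}.$$
So with probability at least $1-\alpha/4$ we have $J_y<k/2$ for all $y$. On this event $x^*$ is retained, and every $y$ with $\Delta(y)>2\tau$ is discarded. Each retained $y$ therefore has $\Delta(y)^2\le36\sigma^2/m\le9\sigma\varepsilon$. Adding the variance gives (3.1). $\square$

### 3.2. Algorithm.

Fix $\eta\in(0,1/2)$, take $s$ from (3.1), and put $A':=\log(4/\alpha)$. Define

$$n_1:=\Big\lceil\frac{c_*s^2(\sqrt L+\sqrt{A'})^2}{(1-2\eta)^2\varepsilon^2}\Big\rceil,\qquad K:=\Big\lceil\frac{A'}\eta\Big\rceil,\qquad n_2:=\Big\lceil\frac{12s^2}{\eta^2\varepsilon^2}\log\frac{4K}\alpha\Big\rceil.$$

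**Reweighting Algorithm.**

1. Use $n_0$ observations to compute $\mathcal S'$.
2. With $n_1$ new observations, run (2.9) on $\mathcal S'$ with $p=\sqrt L/(\sqrt L+\sqrt{A'})$. Choose $\lambda$ as in Proposition 2.5 for the tolerance $(1-2\eta)\varepsilon$.
3. Draw $K$ candidates independently from $\bar\pi_{n_1}$.
4. With $n_2$ new observations, minimize (2.5) over the candidates, taking one of them as $x_0$. Choose $\lambda$ as in Proposition 2.3 with $(\varepsilon,\delta,s)$ replaced by $(\eta\varepsilon,0,2s)$. Return a minimizer.

**PROPOSITION 3.2.** *Under* (V), *the algorithm uses $n_0+n_1+n_2$ observations and returns a point of $\mathcal S^\varepsilon$ with probability at least $1-\alpha$.*

*Proof.* We show that each step fails with probability at most $\alpha/4$, conditionally on successful outcomes of the preceding steps. For step 1 this is Lemma 3.1.

In step 2 we have $c(p)(L/p+A'/q)\le c_*(\sqrt L+\sqrt{A'})^2$. By Proposition 2.5, $\Delta(\bar\pi_{n_1})\le(1-2\eta)\varepsilon$ except with probability $\alpha/4$.

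In step 3, Markov's inequality shows that a candidate has gap greater than $(1-\eta)\varepsilon$ with probability at most $(1-2\eta)/(1-\eta)\le1-\eta$. So the best candidate $y$ has $\Delta(y)\le(1-\eta)\varepsilon$ except with probability $e^{-\eta K}\le\alpha/4$.

In step 4, all candidates lie in $\mathcal S'$. The triangle inequality in $L^2$ gives $\mathbb E[(G(x,W)-G(y,W))^2]\le4s^2$ for each candidate $x$. By Proposition 2.3, the output has gap at most $\Delta(y)+\eta\varepsilon\le\varepsilon$ except with probability $\alpha/4$. $\square$

### 3.3. Selection of the sample size.

*Proof of Theorem 2.1.* Since $\varepsilon/\sigma\to0$, we have $s^2/\sigma^2\to1$ and
$$n_0=O\big((L+A)\sigma/\varepsilon\big)=o\big((L+A)\sigma^2/\varepsilon^2\big).$$

For (i), take $\eta:=((A'+\log L)/L)^{1/3}$, which tends to zero. Then $\log(4K/\alpha)=O(A'+\log L)$, so $n_2=O(\eta L\sigma^2/\varepsilon^2)$. Proposition 3.2 gives

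$$N^*\le c_*\frac{\sigma^2L}{\varepsilon^2}\Big[1+O\Big(\eta+\frac\varepsilon\sigma\Big)\Big].\tag{3.2}$$

The matching lower bound follows from Proposition 2.7, since $N^*\ge N^*_{\rm mix}$ and $\Phi(L,A)\ge c_*L$.

For (ii), screening followed by Proposition 2.5 gives
$$N^*_{\rm mix}\le n_0+\Phi(L,A')s^2/\varepsilon^2+1.$$
Here $A'-A=\log4$ and $L\to\infty$. Homogeneity, uniform continuity on compact sets, and (2.3) imply $\Phi(L,A')/\Phi(L,A)\to1$. They also show that $n_0$ is negligible. Proposition 2.7 supplies the lower bound.

For (iii), screening followed by Proposition 2.3 gives $N^*\le n_0+\lceil3s^2\varepsilon^{-2}\log(4M/\alpha)\rceil$. $\square$

## 4. Examples.

### 4.1. Comparison with SAA.

Two examples of a familiar kind show that Theorem 2.1 cannot be obtained by a sharper analysis of SAA. In both, $G(x^*,W)=0$ and the other costs are independent.

First let the other costs be normal with mean $(1+\eta)\varepsilon$ and variance $\sigma^2$, for a fixed $\eta\in(0,1)$. As $M\to\infty$, their smallest sample average is $(1+\eta)\varepsilon-(1+o_P(1))\sigma\sqrt{2L/N}$. SAA therefore fails with probability tending to one if
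$$N\le\frac{2-\eta}{(1+\eta)^2}\,\frac{\sigma^2L}{\varepsilon^2}.$$
Even for normal costs, its worst-case constant is at least 2, which is about $1.79\,c_*$.

Next let $M\ge3$ and $\theta:=1/(N(M-1))$. For $x\ne x^*$, let $G(x,W):=2\varepsilon+\sigma(\theta-\xi_x)/\sqrt\theta$, where the $\xi_x$ are Bernoulli with mean $\theta$. These costs are bounded and satisfy (V). With probability at least $1-e^{-1}$, some $\xi_x$ equals one in the sample. The sample average at that $x$ is then at most $2\varepsilon-\frac\sigma2\sqrt{(M-1)/N}$. Thus SAA needs $N\ge(M-1)\sigma^2/(16\varepsilon^2)$ to succeed uniformly under (V).

The hardest instances for arbitrary procedures look different. For fixed $\alpha$, the proof of Proposition 2.7 uses one Poisson variable per solution, with $r\approx0.22$. Every solution suffers rare large losses, and the optimal one suffers them about 22% as often as the others. The normal limit $r\to1$ of this construction would give only the constant 1.

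### 4.2. The variance of nearly optimal solutions.

We show that no procedure satisfies (1.2) uniformly, with any constant, if variances are bounded only outside $\mathcal S^\varepsilon$. Fix $\sigma$ and $\varepsilon$, let $M$ be large, and put $\mathcal S:=\mathbb Z/M\mathbb Z$ and $\theta:=\sigma^2/(8M^2\varepsilon^2)$. For $w\in\mathcal S$, define the cost vector
$$v^w(x):=2\varepsilon\,((x-w)\bmod M).$$
Let $Q$ be uniform on these $M$ vectors.

Let $P_i$ give mass $\theta$ to $v^i$, mass $(1-2\theta)/(M-1)\ge1/M$ to every other $v^w$, and mass $\theta$ to one additional vector $v$. Set $v(i-1):=0$ and $v(i):=2\varepsilon$, and choose the other coordinates of $v$ so that $g(x)=g(i-1)$ for all $x\ne i$. Under $P_i$, the difference $G(i,W)-G(i-1,W)$ has mean $2\varepsilon(1-M\theta)>\varepsilon$ and variance at most $\sigma^2/2$. Hence $i-1$ is optimal, $i$ is the only point outside $\mathcal S^\varepsilon$, and $\sigma_{\max}\le\sigma$.

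Suppose $N\le\sqrt M$. With probability at least $1/2$, a sample from $Q$ contains no repeated vector. For any procedure there is thus an $i$ such that, with $Q$-probability at least $1/(2M)$, there is no repetition and the output is $i$. On samples without repetition, the likelihood ratio of $P_i$ to $Q$ is at least $M\theta$. The procedure therefore fails under $P_i$ with probability at least $\theta/2$.

It follows that confidence $1-M^{-3}$ requires $N>\sqrt M$ for large $M$, whereas (1.2) prescribes $O(\log M)$ observations.

## 5. Conclusion.

Under a known variance bound on all cost differences from an optimal solution, the best constant in the sample size estimate is $c_*\approx1.1159$, in the limit of large $|\mathcal S|$ and small $\varepsilon/\sigma$ with $\log(1/\alpha)=o(\log|\mathcal S|)$. For mixed solutions, the function $\Phi$ gives the first-order trade-off between the size of the feasible set and the confidence level for every $\alpha\le1/2$.

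Three matters remain open. When $\log(1/\alpha)$ is at least of the order of $\log|\mathcal S|$ and a single solution is required, we have located $N^*\varepsilon^2/\sigma^2$ only between $\Phi(L,A)$ and $3(L+A)$, up to factors $1+o(1)$. The remainder in (3.2) decreases slowly, so the method of section 2.2 may have the better guarantee for sets of moderate size. Finally, screening and reweighting enumerate $\mathcal S$. We do not know for which structured problems the constant $c_*$ can be attained in polynomial time.
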